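# LINEAR BOUNDS ON THE EMPIRICAL DISTRIBUTION FUNCTION OF A DILATED INTEGER SEQUENCE

Claude

*Autonomous unpublished manuscript*

Let $a_1<a_2<\cdots$ be arbitrary positive integers and let $\alpha$ be uniform on $(0,1)$. Let $\Gamma_n$ be the empirical df of the first $n$ fractional parts $\{a_i\alpha\}$, and let $\|\Gamma_n/I\|$ be the least slope of a line through the origin lying above it. We show that $P(\|\Gamma_n/I\|\ge\lambda)\sim\kappa_n/\lambda$ as $\lambda\to\infty$, uniformly in $n$ and in the sequence, with an explicit $\kappa_n\le1$. For nondecreasing $\lambda_n$, a series decides whether $\|\Gamma_n/I\|\ge\lambda_n$ infinitely often.

It follows that $\limsup\log\|\Gamma_n/I\|/\log\log n=1$ a.s. for every sequence, as for an independent sample. The corresponding law for the smallest observation can fail.

For distances to the nearest integer, the sequences admitting lower linear bounds in probability are also identified.

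## 1. Introduction and statement of the theorems.

Let $a_1<a_2<\cdots$ be positive integers, subject to no growth or arithmetic condition, and let $\alpha$ be uniform on $(0,1)$. Our observations are either the fractional parts $\xi_i\equiv\{a_i\alpha\}$ (the *one-sided case*) or $\xi_i\equiv2\operatorname{dist}(a_i\alpha,\mathbb Z)$ (the *two-sided case*). Statements cover both cases unless one is named. Each $\xi_i$ has the uniform df $I$. Write $\Gamma_n$ for the empirical df of $\xi_1,\dots,\xi_n$ and $\xi_{n1}$ for their minimum.

The supremum of $|g|$ over $[a,b]$ is $\|g\|_a^b$, and that over $(0,1]$ is $\|g\|$. We write $\log_2n$ for $\log\log n$ and $\varphi$ for Euler's function. The letter $C$ denotes absolute constants, and $\lambda_n\nearrow$ means that $\lambda_n$ is positive and nondecreasing.

Weyl (1916) proved that $\|\Gamma_n-I\|\to0$ a.s. for every such sequence. We ask whether the linear bounds known for independent samples are equally robust. For an independent sample $P(\|\Gamma_n/I\|\ge\lambda)=1/\lambda$ when $\lambda\ge1$ (Daniels (1945), Robbins (1954)), and the upper class sequences were found by Shorack and Wellner (1978). Under arbitrary dependence the probability can be larger by a factor of order $\log n$ (Hommel (1983)).

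For dilated sequences the closest work concerns single small observations. See Cassels (1950) and Koukoulopoulos and Maynard (2020), and see Aistleitner, El-Baz and Munsch (2023) for minimal gaps. Hauke-Treuer and Munsch (2026) study the approximation rates common to all sequences; in particular they show that $\liminf n\operatorname{dist}(a_n\alpha,\mathbb Z)=0$ a.s. The ratio $\|\Gamma_n/I\|$ involves all the order statistics at once.

Theorem 1 records the two known tests with which ours should be compared. Let
$$N_n(q)\equiv\#\{i\le n: q\mid a_i\}.$$

**THEOREM 1.** *Let $\lambda_n\nearrow$.*

(i) *(Kiefer; Shorack and Wellner). For an independent uniform sample, $P(n\xi_{n1}\le1/\lambda_n\text{ i.o.})$ and $P(\|\Gamma_n/I\|\ge\lambda_n\text{ i.o.})$ are both $0$ if $\sum1/(n\lambda_n)<\infty$, and both $1$ otherwise.*

(ii) *(Koukoulopoulos and Maynard). For a dilated sequence, $P(n\xi_{n1}\le1/\lambda_n\text{ i.o.})$ is $0$ or $1$ according as*
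$$\sum_{q=1}^\infty\varphi(q)\max_n\frac{N_n(q)\wedge1}{na_n\lambda_n}$$
*is finite or infinite.*

Our first result extends the identity of Daniels and Robbins. Put
$$\kappa_n\equiv\frac1n\sum_q\varphi(q)\max_{i\le n}\frac{N_i(q)}{a_i}.$$

**THEOREM 2.** *We have $0<\kappa_n\le1$. There is an absolute constant $\lambda_0$ such that, for every sequence and every $n$,*
$$\Big|P(\|\Gamma_n/I\|\ge\lambda)-\frac{\kappa_n}{\lambda}\Big|\le C\lambda^{-1/20}\,\frac{\kappa_n}{\lambda}\qquad\text{for }\lambda\ge\lambda_0 .$$
*In particular, $P(\|\Gamma_n/I\|\ge\lambda)\le C/\lambda$ for all $\lambda>0$.*

Thus upper linear bounds in probability always exist, and for large $\lambda$ no sequence does appreciably worse than an independent sample. For $a_n=n$ one finds $\kappa_n\to6/\pi^2$.

**THEOREM 3.** *Let $\lambda_n\nearrow$. Then $P(\|\Gamma_n/I\|\ge\lambda_n\text{ i.o.})$ is $0$ or $1$ according as*
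$$\Phi\equiv\sum_{q=1}^\infty\varphi(q)\max_n\frac{N_n(q)}{na_n\lambda_n}$$
*is finite or infinite. In these two cases $\limsup\|\Gamma_n/I\|/\lambda_n$ is a.s. $0$ and $\infty$ respectively.*

The series differs from that of Theorem 1(ii) by counting multiplicities. One good approximation $m/q$ to $\alpha$ makes $N_n(q)$ observations small together, and it is such clusters that govern the upper classes. Counting them removes nearly all dependence on the sequence.

**THEOREM 4.** *Let $\lambda_n\nearrow$.*

(i) *If $\sum1/(n\lambda_n)<\infty$, then $P(\|\Gamma_n/I\|\ge\lambda_n\text{ i.o.})=0$ for every sequence.*

(ii) *If $\sum_{n\ge3}1/(n\lambda_n(\log_2n)^2)=\infty$, then this probability is $1$ for every sequence.*

(iii) *There is a sequence for which it is $0$ whenever $\sum_{n\ge3}1/(n\lambda_n\log_2n)<\infty$.*

Consequently every sequence satisfies
$$\limsup_{n\to\infty}\frac{\log\|\Gamma_n/I\|}{\log_2n}=1\quad\text{a.s.}\tag{1}$$
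Under independence this law is accounted for by $1/(n\xi_{n1})$. Section 3 gives a sequence for which $1/(n\xi_{n1})$ has a strictly smaller exponent.

More finely, $(\log n)(\log_2n)^\tau$ is always upper class if $\tau>1$ and always lower class if $\tau\le-1$. For $0<\tau\le1$ the answer depends on the sequence, since $a_n=n$ gives $\Phi=\sum\varphi(q)/(q^2\lambda_q)$. We have not decided whether it can do so for $-1<\tau\le0$.

## 2. Proofs.

We take $\alpha$ irrational. Like Catlin (1976), we group fractions by their reduced denominators. Since $\sum_{q\mid a}\varphi(q)=a$,
$$\sum_q\varphi(q)\sum_{i\le n,\ q\mid a_i}1/a_i=n.\tag{2}$$
This shows that $\kappa_n\le1$.

In the one-sided case let $d_q$ be the distance from $\alpha$ to the nearest reduced fraction $m/q$ on its left. In the two-sided case let it be twice the distance to the nearest such fraction on either side. Then $P(d_q\le s)\le\varphi(q)s$, with equality for $s\le1/q$. For $0<t\le1$, the event $[\xi_i\le t]$ is produced by at most one fraction $m/a_i$. Reducing that fraction gives
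$$n\Gamma_n(t)=\sum_qG_q(n,t),\qquad G_q(n,t)\equiv\#\{i\le n:q\mid a_i,\ a_id_q\le t\}.\tag{3}$$

We use two results from metric number theory. Let $0\le s_q\le1/(2q)$, with finitely many $s_q$ nonzero, and let $T$ count the reduced fractions with $|\alpha-m/q|<s_q$. Theorem 2 of Koukoulopoulos, Maynard and Yang (2024), which sharpens Aistleitner, Borda and Hauke (2023), gives
$$\operatorname{Var}T\le ET+C(ET)^{3/2}\tag{4}$$
whatever the size of $ET$. Next, for any $0\le s_q\le1/q$,
$$\sum\varphi(q)s_q=\infty\quad\text{implies}\quad P(d_q\le s_q\text{ i.o.})=1.\tag{5}$$
In the two-sided case this is Theorem 1 of [11]. The one-sided case follows from a lemma of Cassels (see [8]): if intervals have lengths tending to $0$, then replacing each by a subset of fixed positive relative measure changes their limit superior by a null set.

**LEMMA 1.** *Let $s_q$ be as in (4), let $S\equiv\#\{q:d_q\le s_q\}$, and let $\mu\equiv ES$. Then*
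$$P(S>4\mu+x)\le C\mu x^{-3/2}\qquad\text{for }x\ge1 .$$
*If $\mu\le1$, then $ES(S-1)\le C\mu^{3/2}$.*

PROOF. We have $S\le T$ a.s. and $ET=2\mu$. By (4) and Chebyshev's inequality, the probability is at most $(2\mu+C\mu^{3/2})/(2\mu+x)^2\le C\mu x^{-3/2}$. Also (4) gives $ET(T-1)\le4\mu^2+C\mu^{3/2}$. □

We turn to the main maximal inequality. Given a finite nonempty set $K$ of sample sizes and weights $\psi_n>0$, put
$$Z_q(n,t)\equiv\frac{\psi_nG_q(n,t)}t,\qquad r_q\equiv\max_{n\in K}\max_{i\le n}\frac{\psi_nN_i(q)}{a_i},$$
$$\rho\equiv\sum_q\varphi(q)r_q,\qquad w\equiv\sum_{n\in K}n\psi_n .$$
By (2), $0<\rho\le w$. If $i$ is the last index counted in $G_q(n,t)$, then $G_q(n,t)=N_i(q)$ and $t\ge a_id_q$. Hence
$$Z_q(n,t)\le r_q/d_q\qquad\text{for }n\in K.\tag{6}$$

**LEMMA 2.** *For an integer $h\ge0$ let*
$$R_h\equiv\sup_{n\in K,\ 0<t\le1/2}\ \sum_{q:\ r_q/d_q<2^{-h}}Z_q(n,t).$$
*Then $P\big(R_h>C(w+2^{-h/6})\big)\le C\rho\,2^{-h/4}$.*

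PROOF. Let $n$ range over $K$ and $\tau$ over $\frac12,\frac14,\dots$. For $j\ge0$ define
$$S_j(n,\tau)\equiv\#\{q:Z_q(n,\tau)\ge2^{-j}\},\qquad S_j^*\equiv\#\{q:d_q\le(2^jr_q)\wedge(2q)^{-1}\},$$
and let $\mu_j(n,\tau)\equiv ES_j(n,\tau)$. A nonzero $Z_q(n,t)$ with $t\le\frac12$ forces $d_q\le1/(2q)$. So $S_j(n,\tau)\le S_j^*$ by (6). Also $ES_j^*\le2^j\rho$.

For $z\ge0$ the sum $\sum_{j\ge h}2^{-j}1[z\ge2^{-j}]$ is at most $2z$, and it is at least $z$ if $z\le2^{-h}$. Moreover $Z_q(n,t)\le2Z_q(n,\tau)$ for $\tau/2<t\le\tau$, and $E\sum_qZ_q(n,\tau)=n\psi_n$ by (3). Therefore
$$R_h\le2\sup_{n,\tau}\sum_{j\ge h}2^{-j}S_j(n,\tau),\qquad\sum_{j\ge h}2^{-j}\mu_j(n,\tau)\le2w.\tag{a}$$

We next sum $\mu_j(n,\tau)$ over $(n,\tau)$ with $j$ fixed. Fix $q$ and $n$. Let $b_1<b_2<\cdots$ be the multiples of $q$ among $a_1,\dots,a_n$, with $b_l\equiv\infty$ for $l>N_n(q)$. Writing $x\equiv\tau2^{-j}/\psi_n$, we have
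$$[Z_q(n,\tau)\ge2^{-j}]=[d_q\le\tau/b_{\lceil x\rceil}].$$
Thus Lemma 1 applies to $S_j(n,\tau)$. As $\tau$ varies the intervals $(x/2,x]$ are disjoint, so
$$\sum_\tau\frac\tau{b_{\lceil x\rceil}}=2^j\psi_n\sum_\tau\frac x{b_{\lceil x\rceil}}\le2^{j+1}\psi_n\int_0^\infty\frac{dy}{b_{\lceil y\rceil}}=2^{j+1}\psi_n\sum_l\frac1{b_l}.$$
Multiplying by $\varphi(q)$ and using (2), we obtain
$$\sum_{n,\tau}\mu_j(n,\tau)\le2^{j+1}w.\tag{b}$$

Let $J\equiv h+\lceil4\log(w/\rho)/\log2\rceil$, and consider the inequalities
$$S_j^*\le4\cdot2^j\rho+2^{5j/6}\qquad(h\le j<J),$$
$$S_j(n,\tau)\le4\mu_j(n,\tau)+2^{5j/6}\qquad(j\ge J,\text{ all }n,\tau).$$
By Lemma 1 and (b), the probability that any of them fails is at most
$$C\rho\sum_{j\ge h}2^{-j/4}+Cw\sum_{j\ge J}2^{-j/4}\le C\rho\,2^{-h/4}.$$
When they all hold, (a) gives $R_h\le8\rho(J-h)+16w+C2^{-h/6}$. Finally $\rho(J-h)\le Cw$, because $\rho\log(w/\rho)\le w$. □

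PROOF OF THEOREM 2. Let $\lambda>2$, $K\equiv\{n\}$ and $\psi_n\equiv1/(n\lambda)$. Then $w=1/\lambda$, $\rho=\kappa_n/\lambda$, and $\Gamma_n(t)/(\lambda t)=\sum_qZ_q(n,t)$.

A positive $r_q$ is attained at an index $i$ with $q\mid a_i$, and then $r_q\le1/(\lambda a_i)\le1/(2q)$. If $d_q\le r_q$, the point $t=a_id_q\le1/\lambda$ gives $Z_q(n,t)=r_q/d_q\ge1$. Bonferroni's inequality and Lemma 1 now yield
$$P(\|\Gamma_n/I\|\ge\lambda)\ge P(S_0^*\ge1)\ge\rho-C\rho^{3/2}\ge\rho(1-C\lambda^{-1/2}).$$

For the upper bound choose $h$ with $2^h\le\lambda^{3/10}<2^{h+1}$. Let $\varepsilon$ be the threshold in Lemma 2, so that $\varepsilon\le C\lambda^{-1/20}\le\frac12$ for $\lambda\ge\lambda_0$. Points $t>\frac12$ may be ignored, since there $\Gamma_n(t)/t\le2$. For $t\le\frac12$, every nonzero term omitted from $R_h$ is counted by $S_h^*$. Hence $\|\Gamma_n/I\|\ge\lambda$ requires that $R_h>\varepsilon$, or $S_h^*\ge2$, or $r_q/d_q\ge1-\varepsilon$ for some $q$. By Lemmas 1 and 2 the total probability is at most
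$$C\rho2^{-h/4}+C(2^h\rho)^{3/2}+\frac\rho{1-\varepsilon}\le\rho(1+C\lambda^{-1/20}).\qquad\square$$

Theorem 3 needs one more ingredient: a typical fraction $m/a_i$ is shared by few of the earlier denominators. Put
$$L_n\equiv(\log_2(n+15))^2,\qquad u_i\equiv\sum_{q\mid a_i}\frac{\varphi(q)}{a_i}\log N_i(q).$$

**LEMMA 3.** *For every sequence and every $n$, $\ \sum_{i\le n}u_i\le CnL_n$.*

PROOF. We may suppose $n\ge2$. Let $A$ be uniform on $\{a_1,\dots,a_n\}$. For each prime $p$ dividing $a_1\cdots a_n$, let $V_p$ be the exponent of $p$ in $A$. Take integer variables $Y_p$, independent of each other and of $A$, with $P(Y_p\ge k)=p^{-k}$ for $k\ge0$. Put
$$W_p\equiv V_p-Y_p,\qquad Q\equiv\prod_pp^{\max(W_p,0)}.$$
Checking one prime at a time shows that $P(Q=q\mid A=a)=\varphi(q)/a$ for $q\mid a$.

Given $W\equiv(W_p)$, the probability that $A=a_i$ is proportional to $1[Q\mid a_i]/a_i$. When positive, it is therefore at most $1/N_i(Q)$. With $H$ denoting Shannon entropy and $V_{<p}\equiv(V_{p'}:p'<p)$, the chain rule gives
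$$\frac1n\sum_{i\le n}u_i\le H(A\mid W)\le\sum_pH(V_p\mid W_p,V_{<p}).\tag{c}$$

Fix $p$ and condition on a value of $V_{<p}$. Let $v$ be a most likely value of $V_p$, and let $\eta=\eta_p$ be the conditional probability that $V_p\ne v$. If $\eta=0$ the entropy in question vanishes. Otherwise $\eta\ge1/n$, and we claim that
$$H(V_p\mid W_p)\le Cp^{-1}\big(1+\log(1+p\eta)\big).\tag{d}$$

Let $B\equiv1[Y_p\ge1]$ and $B'\equiv1[W_p\ne v]$. Then
$$H(V_p\mid W_p)=H(Y_p\mid W_p)\le H(B\mid B')+H(Y_p\mid B),$$
and $H(Y_p\mid B)=H(Y_p)/p\le C/p$ by lack of memory. The function
$$F(x,y)\equiv x\log(1+y/x)+y\log(1+x/y)$$
increases in each variable and is at most $x(1+\log(1+y/x))$. The pair $(B,B')$ takes the values $(1,1)$, $(0,1)$, $(1,0)$ with probabilities at most $1/p$, $\eta$, $\eta/p$. So
$$H(B\mid B')\le F(1/p,\eta)+F(\eta/p,1).$$
Each of these terms is at most $p^{-1}(1+\log(1+p\eta))$. For the second, use $\eta(1+\log(1/\eta))\le1$ and $\eta\log(1+p)\le\log(1+p\eta)$. This proves (d).

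The conditional entropy of $V_p$ is at least $-\log(1-\eta)\ge\eta$. Removing the conditioning, we get
$$\sum_pE\eta_p\le\sum_pH(V_p\mid V_{<p})=\log n.$$
If $p>n^2$ and $\eta\ge1/n$, the bound in (d) is at most $C\eta(\log n)/n$. These primes thus contribute at most $C$ to (c). For the others put $\ell\equiv\sum_{p\le n^2}1/p$, summed over all primes, so that $\frac12\le\ell\le CL_n^{1/2}$ by Mertens' theorem. By Jensen's inequality they contribute at most
$$C\ell\big(1+\log(1+\ell^{-1}\log n)\big)\le CL_n.\qquad\square$$

From now on $\lambda_n\nearrow$ and $\psi_n\equiv1/(n\lambda_n)$. Put $\sigma_q\equiv\max_n\psi_nN_n(q)/a_n$, so that $\Phi=\sum\varphi(q)\sigma_q$. The maximum exists because the terms tend to $0$. We consider only those $q$ that divide some $a_i$, and let $f=f(q)$ be the first such $i$. Then
$$\psi_n/a_i\le(f/n)\psi_f/a_f\le(f/n)\sigma_q\qquad\text{for }f\le i\le n.\tag{7}$$

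**LEMMA 4.** *For every sequence, $\ C^{-1}\sum\psi_n/L_n\le\Phi\le\sum\psi_n$.*

PROOF. The right inequality follows from $\sigma_q\le\sum_{i:\,q\mid a_i}\psi_i/a_i$.

Lemma 3, applied over dyadic blocks, gives $\sum_{i\le n}u_i/L_i\le C_1n$ with $C_1$ absolute. Call $(i,q)$ *light* if $q\mid a_i$ and $\log N_i(q)\le2C_1L_i$. Let $v_i$ be the sum of $\varphi(q)/a_i$ over the $q$ with $(i,q)$ light. Markov's inequality gives $v_i\ge1-u_i/(2C_1L_i)$, so $\sum_{i\le n}v_i\ge n/2$ for all $n$. Since $\psi_i/L_i$ decreases, summation by parts yields
$$\frac12\sum_i\frac{\psi_i}{L_i}\le\sum_i\frac{v_i\psi_i}{L_i}=\sum_q\varphi(q)\sum_{i:\,(i,q)\text{ light}}\frac{\psi_i}{a_iL_i}.$$

It suffices to bound the inner sum by $C\sigma_q$. The integers $N_i(q)$ occurring in it are distinct. A term with $i\le f^2$ is at most $\sigma_q/(N_i(q)L_f)$ and has $\log N_i(q)\le CL_f$, so these terms total at most $C\sigma_q$. By (7), a term with $i>f^2$ is at most $i^{-1/2}\sigma_q$. By lightness this is at most $C\sigma_q/N_i(q)^2$, so these terms also total at most $C\sigma_q$. □

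PROOF OF THEOREM 3. Suppose $\Phi<\infty$. Constants implied by $O(\cdot)$ may now depend on $\Phi$. By monotonicity and Lemma 4,
$$\frac{\log n}{\lambda_nL_n}\le\sum_{i\le n}\frac{\psi_i}{L_i}\le C\Phi.\tag{e}$$
In particular $\lambda_n\to\infty$.

Let $K^*$ consist of the largest member of each nonempty set $\{n:2^{-l-1}<\psi_n\le2^{-l}\}$, $l\in\mathbb Z$. Each $n$ has an $n'\ge n$ in $K^*$ with $\psi_n\le2\psi_{n'}$. As in [14], the monotonicity of $n\Gamma_n$ gives $\|\Gamma_n/I\|/\lambda_n\le2\|\Gamma_{n'}/I\|/\lambda_{n'}$. So we need only show that the ratio tends to $0$ along $K^*$.

For $k\ge2$ let $K_k\equiv K^*\cap[2^{k^2},2^{(k+1)^2})$, and let $r_{qk},\rho_k,w_k$ be the quantities of Lemma 2 for $K_k$. The $\psi_n$ with $n\in K^*$ and $n\ge2^m$ sum to at most $3\psi_{2^m}$. Hence (e) gives
$$w_k\le6(2k+1)/\lambda_{2^{k^2}}=O(k^{-1}(\log k)^2).\tag{f}$$

We claim that $\sum\rho_k<\infty$. Write $r_{qk}\le r'_{qk}+r''_{qk}$, where the two terms are the maxima over indices with $N_i(q)\le2^k$ and with $N_i(q)>2^k$ respectively.

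Define $g$ by $2^{g^2}\le f(q)<2^{(g+1)^2}$. Then $r'_{qk}=0$ for $k<g$, and $r'_{qk}\le\sigma_q$ for every $k$. If $k\ge g+2$ and $n\in K_k$, then $f/n\le2^{1-2k}$, and (7) gives $r'_{qk}\le2^{1-k}\sigma_q$. Thus
$$\sum_k\sum_q\varphi(q)r'_{qk}\le3\Phi .$$

If $N_i(q)>2^k$, then at least half of the indices $j\le i$ with $q\mid a_j$ have $N_j(q)>2^{k-1}$. For $i\le n$ it follows that
$$\frac{N_i(q)}{a_i}\le\frac8k\sum_{j\le n,\ q\mid a_j}\frac{\log N_j(q)}{a_j}.$$
By Lemma 3 and (f),
$$\sum_q\varphi(q)r''_{qk}\le\frac Ck\sum_{n\in K_k}n\psi_nL_n=O(k^{-2}(\log k)^4).$$
The claim follows.

Fix $h$. The probability that $r_{qk}/d_q\ge2^{-h}$ for some $q$ is at most $2^h\rho_k$. Lemma 2 and the Borel–Cantelli lemma therefore show that a.s., for all large $k$,
$$\max_{n\in K_k}\frac{\|\Gamma_n/I\|}{\lambda_n}\le C(w_k+2^{-h/6})+\frac2{\lambda_{2^{k^2}}}.$$
The last term accounts for $t>\frac12$. Letting $k\to\infty$ and then $h\to\infty$ settles the convergent case.

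Suppose $\Phi=\infty$, and let $0<\varepsilon\le\lambda_1$. The maximum defining $\sigma_q$ is attained at some $n=n(q)$ with $q\mid a_n$. Thus $n(q)\to\infty$ and $\varepsilon\sigma_q\le1/a_n\le1/q$. By (5), a.s. $d_q\le\varepsilon\sigma_q$ for infinitely many $q$. For these $q$, (3) at $t=a_nd_q\le1$ gives
$$\|\Gamma_n/I\|/\lambda_n\ge\sigma_q/d_q\ge1/\varepsilon .$$
Let $\varepsilon\to0$ along a sequence. □

PROOF OF THEOREM 4. Parts (i) and (ii) follow from Theorem 3 and Lemma 4.

For (iii), let $\kappa(D)$ be the value of $\kappa_m$ for a finite set $D=\{b_1<\dots<b_m\}$. Since $\mathbb Q/\mathbb Z$ has $\varphi(q)$ elements of order $q$,
$$m\kappa(D)=\sum_{x\in\mathbb Q/\mathbb Z}\ \max_{i\le m}\frac{\#\{j\le i:b_jx=0\}}{b_i}.\tag{8}$$
Multiplication by a positive integer $M$ is $M$-to-one on $\mathbb Q/\mathbb Z$, so $\kappa(MD)=\kappa(D)$.

Form a sequence by listing sets $M_1D_1,M_2D_2,\dots$, with the $M_k$ so large that it increases. Let $n_k$ be the first index of the $k$th block. Splitting $N_n(q)$ into the counts from the separate blocks gives
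$$\Phi\le\sum_k\psi_{n_k}|D_k|\,\kappa(D_k).$$

We use sets of the kind introduced by Gál (1949). Let $r$ be the largest integer with $r^r\le n_k$. Let $D_k$ consist of the $r^r$ divisors of $(p_1\cdots p_r)^{r-1}$, where $p_j$ is the $j$th prime. At most $b/q$ multiples of $q$ lie in $[1,b]$, and only $q\in D_k$ contribute to $\kappa(D_k)$. By Mertens' theorem,
$$\kappa(D_k)\le r^{-r}\sum_{q\in D_k}\frac{\varphi(q)}q=\prod_{j\le r}\Big(1-\frac{1-1/r}{p_j}\Big)\le\frac C{\log(r+1)}\le CL_{n_k}^{-1/2}.$$
Every index $n$ in the $k$th block has $\lceil n/2\rceil\le n_k$, and $\psi_nL_n^{-1/2}$ decreases. Hence $\Phi\le C\sum\psi_nL_n^{-1/2}$, and Theorem 3 applies. □

PROOF OF THEOREM 1. Part (i) is contained in Theorems 1(i) and 2 of [14]. The event in (ii) equals $[\xi_n\le\psi_n\text{ i.o.}]$. The criterion for it is Catlin's conjecture, proved as Theorem 2 of [11]. Cassels' lemma again gives the one-sided case. □

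## 3. The case of lower bounds.

Multiplicities do not help in bounding $\Gamma_n$ from below. The relevant quantity is
$$\theta_n\equiv\frac1n\sum_{q:\ f(q)\le n}\frac{\varphi(q)}{a_{f(q)}}.$$
It is the average over $i\le n$ of the proportion of fractions $m/a_i$ in $[0,1)$ that cannot be written with an earlier denominator $a_j$. Sequences with $\inf\theta_n>0$ are the $\Sigma$-sequences of Cassels (1950).

**THEOREM 5.** *In the two-sided case, for every sequence, every $n$ and all $\lambda\ge1$,*
$$P\big(\theta_n\|I/\Gamma_n\|_{\xi_{n1}}^1\le1/\lambda\big)\le1/\lambda,\qquad P\big(\theta_n\|I/\Gamma_n\|_{\xi_{n1}}^1\ge\lambda\big)\le C\lambda^{-1/2}.$$
*Hence $\|I/\Gamma_n\|_{\xi_{n1}}^1$ is bounded in probability if and only if $(a_n)$ is a $\Sigma$-sequence.*

PROOF. For $t\le1$ let $S(t)\equiv\#\{q:G_q(n,t)\ge1\}$. Then $S(t)\le n\Gamma_n(t)$ and $ES(t)=n\theta_nt$. Also $\xi_{n1}\le t$ exactly when $S(t)\ge1$, so in either case
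$$P(\xi_{n1}\le t)\le n\theta_nt.\tag{9}$$
The observations are distinct, so $\|I/\Gamma_n\|_{\xi_{n1}}^1\ge n\xi_{n1}$. Since $n\theta_n\ge1$, the first inequality follows from (9).

For the second we may take $\lambda>4$. Put $t_j\equiv2^{j-1}\lambda/(n\theta_n)$ for $j\ge0$. In the two-sided case (4) applies to $S(t)$ itself. By Chebyshev's inequality, outside an event of probability $C\sum_j(2^j\lambda)^{-1/2}$ we have $S(t_j)\ge n\theta_nt_j/2$ whenever $t_j\le1$. Then $\theta_nt/\Gamma_n(t)\le4$ for $t_0\le t\le1$, by monotonicity. For $\xi_{n1}\le t\le t_0\wedge1$ the same ratio is at most $n\theta_nt_0=\lambda/2$. □

REMARK. Cassels showed that not every sequence is a $\Sigma$-sequence. The following quantitative example shows what (1) owes to the higher order statistics.

In the construction of Theorem 4(iii) take instead $D_k\equiv\{(2m)!/j:m<j\le2m\}$ with $m=2^k$. Formula (8) holds for $\theta$ once the counts are truncated at $1$. Only points $x=l/(2m)!$ for which $l$ has a divisor in $(m,2m]$ contribute, and each contributes at most $2m/(2m)!$. By Ford (2008), the density of such $l$ is at most $C(\log m)^{-\delta}$, where $\delta=0.086\ldots$. Summing over the blocks gives $\theta_n\le C(\log n)^{-\delta}$ for $n\ge2$.

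Now (9) and the Borel–Cantelli lemma along $n=2^k$ give
$$\limsup_{n\to\infty}\frac{\log(1/(n\xi_{n1}))}{\log_2n}\le1-\delta\quad\text{a.s.},$$
while (1) continues to hold.

Theorem 5 is restricted to the two-sided case because (4) concerns symmetric intervals. An almost sure test for $\|I/\Gamma_n\|_{\xi_{n1}}^1$, parallel to Theorem 3 of [14], appears to need finer lower tail information than (4) supplies, and we do not obtain one.
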